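# High-Precision α-fair Equilibria Are CLS-Complete with Three Agents and One Simultaneous Move

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that maximizes the sum of its returns in a tabular Markov game can be solved by linear programming. Fair multi-agent reinforcement learning replaces this sum by the α-fair welfare and justifies its algorithms by their convergence to Nash equilibria of that objective. We show that the replacement changes the complexity of the problem. For every fixed rational $\alpha>0$, computing an $\varepsilon$-Nash equilibrium, with $\varepsilon$ written in binary, is CLS-complete. Hardness holds with three agents, any fixed discount factor, positive rewards, and a single simultaneous move at the start. On the same games it is CLS-hard to locate an exact equilibrium to *constant* accuracy, either in its action probabilities or in its state-visit probabilities. For two agents whose only simultaneous move is the first one, we give a polynomial-time algorithm, so three agents is the exact threshold in this class. The main tool compiles an efficiently computable smooth function of two variables into the value of a small Markov decision process, viewed as a function of the fairness weights.

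## 1 Introduction

Agents that maximize their total return may leave some members of the team with almost nothing. A common remedy is to maximize a concave welfare function of the individual returns. Xu, Lemlouma, Bonnin and Braud [1] do this for α-fair welfare within heterogeneous-agent trust region learning [2]. Their guarantee is that welfare never decreases and that limit points are Nash equilibria. It does not say whether such an equilibrium can be reached efficiently, by their method or by any other. For the utilitarian objective in a tabular game, even the global optimum is computable in polynomial time.

Three lines of work bear on this question. The first treats fair planning as a centralized problem, where it is a concave program over occupancy measures [3, 4]. Its solution may correlate the agents' actions, so independent policies cannot always execute it. The second studies convex Markov games [5]. Under an exploration assumption, Barakat, Panageas and Varvitsiotis [6] reach an $\varepsilon$-equilibrium of a common-interest game in $O(\varepsilon^{-2})$ gradient steps, which leaves open a running time polynomial in $\log(1/\varepsilon)$. The third proves CLS-hardness for coordination games [8, 9] and for teams facing adversaries [10, 11]. There, either the number of players or the number of adversary actions, which play the role of objectives, grows with the instance. These results do not cover a welfare function of three returns. Indeed, one-shot α-fair games with a fixed number of agents are easy (Proposition 4.1).

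We make three contributions. First, for every fixed rational $\alpha>0$ and every $n\ge3$, computing an $\varepsilon$-equilibrium of an $n$-agent game, with $\varepsilon$ in binary, is CLS-complete. One simultaneous $4\times4$ move, followed by a single-agent decision process, suffices for hardness. Second, on these games even a constant-accuracy description of the behavior at an exact equilibrium is CLS-hard to obtain. Third, we solve in polynomial time all two-agent games whose only simultaneous move is the first one.

Several ingredients come from earlier work. We reduce from the planar KKT problem of Fearnley, Goldberg, Hollender and Savani [7]. Mehta [12] encoded a planar problem in a two-parameter linear program to prove hardness of constant-rank bimatrix games, whereas rank one is solvable by bisection [13]. Letting two players hold copies of one variable is standard [8, 10, 11]. Simulating Boolean gates by choice and chance goes back to Papadimitriou and Tsitsiklis [15]. Hundrieser, Kong and Schmidt-Hieber [14] showed that convex maxout networks approximate a parabola exponentially well. The main new step is Lemma 3.2, which places a succinctly described landscape in the value of a decision process with only two reward parameters.

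## 2 Preliminaries

This section fixes the model and states the complexity results that we use.

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and we set $Q(\lambda)=\frac12|\lambda|^2$ on $\mathbb R^2$. Input numbers are rational and written in binary.

### 2.2 Markov games and the fair objective

A Markov game has $n$ agents, a finite state set $\mathcal S$, finite action sets that may depend on the state, rewards $r_j\in[0,1]$, an initial distribution $\rho_0$ and a discount factor $\gamma\in(0,1)$. Rewards and transitions are listed for every joint action. Put $H=1/(1-\gamma)$.

As in [1], agents randomize independently, and a policy may depend on the current state and on the initial state. We allow all such policies. Fix rational constants $\alpha>0$ and $\nu>0$. Let $U_\alpha(v)=v^{1-\alpha}/(1-\alpha)$, with $U_1=\ln$. If $V_j^\pi(s_0)$ is the expected discounted return of agent $j$, the common objective is
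$$J(\pi)=\mathbb E_{s_0\sim\rho_0}\sum_{j=1}^nU_\alpha\big(\nu+V_j^\pi(s_0)\big).$$

**Definition 2.1.** A joint policy is an *$\varepsilon$-equilibrium* if no agent can raise $J$ by more than $\varepsilon$ by changing its own policy. It is an *exact equilibrium* if this holds with $\varepsilon=0$. The problem FAIR-NASH asks for an $\varepsilon$-equilibrium, given the game and $\varepsilon>0$.

Exact equilibria exist, because any maximizer of $J$ is one.

**Definition 2.2.** An *opening game* has a single initial state $s_0$, which is never revisited. In each other state, at most one agent has more than one action.

### 2.3 The class CLS

The class CLS [16] captures continuous local search. It contains intractable problems under cryptographic assumptions [17].

For a differentiable $g:[0,1]^2\to\mathbb R$, call $q\in[0,1]^2$ an *$\varepsilon_0$-KKT point* if, for $i=1,2$,
$$\partial_ig(q)>\varepsilon_0\ \Rightarrow\ q_i=1,\qquad \partial_ig(q)<-\varepsilon_0\ \Rightarrow\ q_i=0 .$$

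**Theorem 2.1** ([7], Theorems 4.1 and 6.1). *CLS $=$ PPAD $\cap$ PLS. Finding an $\varepsilon_0$-KKT point is CLS-hard when $\varepsilon_0$ is given in binary, $g$ and $\nabla g$ are given by circuits that can be evaluated in polynomial time, and both are promised to be $1$-Lipschitz.*

Here the function of [7] has been negated and divided by its Lipschitz constant. We may also assume $g(0)=0$.

## 3 Hardness of Equilibria with Fair Objective

We first study which functions of the reward weights can arise as the value of a decision process. We then build a three-agent game around such a process and analyze its equilibria.

### 3.1 Bellman circuits

**Definition 3.1.** A *Bellman circuit* is an acyclic graph whose nodes compute functions of $\lambda\in\mathbb R^2$. There are three kinds of nodes:

- The terminal node computes $0$.
- A *choice node* computes $\max(f,f')$ from its two successors.
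- A *chance node* computes $\ell+\sum_kp_kf_k$ from its successors. Here $p$ is a rational probability vector and $\ell$ is a rational affine function, called the *label*.

Every node computes a convex function. That function is the optimal value of the decision process that starts at the node and collects the labels as rewards. The first lemma is a version of the parabola construction of [14] that accepts arbitrary nodes as inputs.

**Lemma 3.1.** *For nodes $f_0,f_1$ and rational $\omega>0$, let $f_\theta=(1-\theta)f_0+\theta f_1+\omega\theta(1-\theta)$. Define*
$$A_0=\max(f_0,f_1),\qquad B_0=\tfrac12(f_0+f_1)+\tfrac\omega4,$$
$$A_{k+1}=\max(A_k,B_k),\qquad B_{k+1}=\tfrac12(A_k+B_k)+\omega4^{-k-2}.$$
*Then $A_k=\max\{f_\theta:\theta\in2^{-k}\mathbb Z\cap[0,1]\}$, and $A_k$ is within $\omega4^{-k-1}$ of $\max_{\theta\in[0,1]}f_\theta$.*

The proof is in Appendix B.1. An important case uses the tangents $T_a(t)=2at-a^2$ of the parabola. If $f_0=T_a$, $f_1=T_b$ and $\omega=(b-a)^2$, then
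$$f_\theta=T_{(1-\theta)a+\theta b},\tag{1}$$
so $A_k$ approximates $t^2$ on $[a,b]$.

From now on, $h=2^{-m}\le1/64$ and $\mathcal G=h\mathbb Z^2\cap[0,1]^2$.

**Lemma 3.2.** *Suppose a Boolean circuit maps each $c\in\mathcal G$ to the coefficients, in fixed-point binary, of an affine function $\ell_c$. Let $G=\max_c\ell_c$ and $D\subseteq[-1,2]^2$. Suppose that at each $\lambda\in D$ the maximum is attained by some $c$ with $\|\lambda-c\|_\infty\le2h$.*

*Then one can compute in polynomial time a rational $\sigma_0>0$ with the following property. Given rationals $\sigma\in(0,\sigma_0]$ and $\delta>0$, one can build in polynomial time a Bellman circuit that is within $\delta$ of $Q+\sigma G$ on $D$.*

The proof is in Appendix B.2. Bellman circuits cannot subtract, so the term $Q$ carries the data through the computation. Because $\sigma_0$ does not depend on $\delta$, the error can be made far smaller than $\sigma^2$. This is the accuracy needed to control slopes.

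Now take an instance $(g,\varepsilon_0)$ of Theorem 2.1, and let $h$ be the largest power of two not exceeding $\min(1/64,\varepsilon_0/12)$. For $c\in\mathcal G$, round $g(c)$ and the entries of $\nabla g(c)$ to the nearest multiples of $h^3$, obtaining $\hat g_c$ and $\hat n_c$. Put
$$\ell_c(\lambda)=\hat g_c+\hat n_c\cdot(\lambda-c)+2c\cdot\lambda-|c|^2,\qquad D=[-h^3,1+h^3]^2 .$$
These are approximate tangent planes of $g+|\cdot|^2$, and a polynomial-size Boolean circuit computes their coefficients.

**Lemma 3.3.** *Every $\ell_c$ has slope of norm at most $4$. If $\lambda\in D$ and $\ell_c(\lambda)=G(\lambda)$, then $|\lambda-c|\le2h$.*

The proof is in Appendix B.3. Hence Lemma 3.2 applies to $G$.

### 3.2 The three-agent game

Set
$$\sigma=\min(\sigma_0/2,\,h^3/8),\qquad\kappa=\tfrac12+\sigma,\qquad\rho=\sigma h,\qquad\delta=\rho^2/10 .$$

**The circuit.** Let $F'$ be a Bellman circuit within $\delta$ of $Q+2\sigma G$ on $D$. Add four fresh *chains* from Lemma 3.1, one for each $i\in\{1,2\}$ and $a\in\{-\frac12,-\frac32\}$. They use $f_0=T_a(\lambda_i)$, $f_1=T_{a+3}(\lambda_i)$ and $\omega=9$. Their length $K$ is the least integer with $K\ge m+7$ and $9\cdot4^{-K-1}\le\delta$.

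The output $F$ is a chance node with zero label. It moves to $F'$ with probability $1/2$ and to the top node $A_K$ of each chain with probability $1/8$. By (1),
$$|F-(Q+\sigma G)|\le\delta\quad\text{on }D.\tag{2}$$

**The dynamics.** At $s_0$, agents 1 and 2 simultaneously choose $a,b\in\{0,1\}^2$. This move has the label $\kappa\,(a\cdot b-\lambda\cdot(a+b))$. Play then passes to $F$ and runs through the circuit, with agent 1 acting at the choice nodes. The terminal node is absorbing, and agent 3 never has a choice. We pad edges with zero-label nodes so that each nonterminal state can be visited at only one time $t$.

**The rewards.** A label $z_0+z_1\lambda_1+z_2\lambda_2$ collected at time $t$ pays
$$r_j=\tfrac12+\tau\gamma^{-t}(z_j+\eta z_0)\qquad(j=1,2,3),\qquad\text{where } z_3=-z_1-z_2 .$$
All other rewards are $1/2$. Choose a rational $\tau\in(0,1]$ such that $\tau\gamma^{-t}(|z_j|+|z_0|)\le1/4$ for all labels and all $j$.

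Since $\alpha>0$, there is an integer $C\ge H$ such that $U_\alpha'$ and $-U_\alpha''$ both lie in $[1/C,C]$ on $[\nu,\nu+H]$. Put
$$\eta=\frac{\tau\delta}{3C^2},\qquad\varepsilon=\Big(\frac{\tau\eta\delta}{C^4}\Big)^2 .$$
The construction takes polynomial time, and all rewards lie in $[1/4,3/4]$.

For a joint policy $\pi$, let $x,y\in[0,1]^2$ be the means of the two opening actions, and let $\bar x=(x+y)/2$. The expected sum of labels is the affine function
$$\Lambda_\pi(\lambda)=\kappa\,(x\cdot y-2\bar x\cdot\lambda)+F_\pi(\lambda)=:Z_0+Z\cdot\lambda .\tag{3}$$
Here $F_\pi$ depends only on agent 1's choices in the circuit, and $F=\max_\pi F_\pi$ pointwise. With $Z_3=-Z_1-Z_2$, the returns are
$$V_j^\pi=H/2+\tau(Z_j+\eta Z_0).$$
Thus $Z$ describes transfers between the agents and $Z_0$ is a small common reward.

Let $w_j=(\nu+V_j^\pi)^{-\alpha}$ be the weights of the fair advantage function of [1], and let $\bar w=w_1+w_2+w_3$. Define
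$$\lambda^\pi=\frac{(w_1-w_3,\;w_2-w_3)}{\eta\,\bar w}.$$

**Lemma 3.4.** *Let $\pi$ be an $\varepsilon$-equilibrium. Then:*

1. *$\Lambda_{\pi'}(\lambda^\pi)\le\Lambda_\pi(\lambda^\pi)+\delta$ for every unilateral deviation $\pi'$. If $\pi$ is exact, the term $\delta$ can be dropped.*
2. *$\lambda^\pi\cdot Z\le-|Z|^2/\delta$.*

The proof is in Appendix B.4. The fairness weights therefore act as Lagrange multipliers for the requirement that the three returns be equal.

### 3.3 Theoretical analysis

By (2) and (3), optimal play in the circuit gives
$$\Lambda_\pi(\lambda)\approx\sigma g(\lambda)+\kappa\,(x-\lambda)\cdot(y-\lambda).$$
When $x$, $y$ and $\lambda$ agree, the opening move cancels the quadratic term of the circuit and only $g$ remains. The next lemma makes this precise for every equilibrium.

**Lemma 3.5.** *Let $\pi$ be an $\varepsilon$-equilibrium. Then $|\lambda^\pi-\bar x|\le h^3$. From any rational $q$ with $\|q-\bar x\|_\infty\le h/2$, one obtains an $\varepsilon_0$-KKT point of $g$ in polynomial time.*

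The proof is in Appendix B.5. The lemma needs many digits of $\bar x$. The four chains display these digits in events of constant probability.

**Lemma 3.6.** *Let $\pi$ be an exact equilibrium. A rational $q$ with $\|q-\bar x\|_\infty\le h/2$ can be computed in polynomial time from either of the following:*

1. *estimates, each within $1/64$, of the probability that each state is visited under $\pi$;*
2. *a joint policy whose action probabilities are all within $1/16$ of those of $\pi$.*

The proof is in Appendix B.6. We can now state the main result.

**Theorem 3.7.** *Fix rationals $\alpha>0$ and $\nu>0$.*

*(a) FAIR-NASH belongs to CLS.*

*(b) For every fixed $n\ge3$ and every fixed rational $\gamma\in(0,1)$, FAIR-NASH is CLS-hard on $n$-agent opening games. This holds even if rewards lie in $[1/4,3/4]$, the opening is a $4\times4$ move of two agents, all later decisions are binary choices of one agent, and the only cycle is the loop at the terminal state.*

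*(c) On the same games, it is CLS-hard to estimate the state-visit probabilities of some exact equilibrium within $1/64$. It is also CLS-hard to find a policy within $1/16$ of some exact equilibrium in the maximum norm.*

The proof is in Appendix B.7. Part (c) applies to any learning rule that converges to equilibria. Unless every CLS problem can be solved efficiently, no such rule comes within $1/16$ of an equilibrium in polynomial time on all these games, even with full knowledge of the model.

## 4 Polynomial-time algorithms

The hard games combine fairness, a simultaneous move, later decisions and a third agent. For opening games with a fixed number of agents, removing any one of these features makes the problem easy.

### 4.1 Utilitarian, centralized and one-shot games

**Proposition 4.1.** *A policy within $\varepsilon$ of the maximum of $J$ can be found in polynomial time in each of the following cases:*

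1. *$\alpha=0$;*
2. *at most one agent has a choice in each state, or correlated joint actions are allowed;*
3. *$n$ is fixed and the game is an opening game with no choices after $s_0$.*

The first two cases are standard. Appendix C.1 covers all three.

### 4.2 Two agents

Consider a two-agent opening game. In this section, $x$ and $y$ denote the mixed opening actions. Let $P(x,y)$ be the convex set of vectors $(\nu+V_1,\nu+V_2)$ attainable after that opening. Let $v(x,y)$ be the unique maximizer of $W(v)=U_\alpha(v_1)+U_\alpha(v_2)$ on $P(x,y)$, and let $\psi(x,y)$ be the maximum value.

Write $\alpha=p/q$ with positive integers $p,q$. Define
$$t^*(x,y)=\big(v_2(x,y)/v_1(x,y)\big)^{1/q},\qquad\Sigma(l,r)=\{(x,y):l\le t^*(x,y)\le r\}.$$
With $R=2+H/\nu$, we always have $1/R<t^*<R$. Let $M_{ab}(t)$ be the maximum of $t^pv_1+v_2$ over $P(a,b)$, and put
$$\psi_t(x,y)=W\Big(\frac{x^\top M(t)\,y}{t^p+t^q}\,(1,t^q)\Big).$$

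**Lemma 4.2.** *One can compute in polynomial time a number $L$ such that $|\psi-\psi_t|\le L\,|t^*-t|$ for all openings and all $t\in[1/R,R]$. For rationals $l\le r$ in this interval, one can in polynomial time either report that $\Sigma(l,r)$ is empty or compute an exact maximizer $\mathrm{Best}(l,r)$ of $\psi_l$ on it.*

The proof is in Appendix C.2. In particular, $\psi$ can be maximized exactly on each level set $\Sigma(t,t)$. The algorithm traps a candidate between two level sets on which no point is better, in the spirit of gradient-flow trapping [21].

**Algorithm 1: Two-agent opening games**

1. Set $l=1/R$ and $r=R$. Let $z$ be any pure opening, marked *provisional*.
2. While $L(r-l)>\varepsilon/16$:
   - Set $t_1=(3l+r)/4$ and $t_2=(l+3r)/4$.
   - For each $t\in\{t_1,t_2\}$ with $\Sigma(t,t)\ne\emptyset$, replace $z$ by $\mathrm{Best}(t,t)$ if $z$ is provisional or if this raises $\psi$. A replacement is not provisional.
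   - If $t^*(z)\le(l+r)/2$, set $r=t_2$. Otherwise set $l=t_1$.
3. Let $z'=\mathrm{Best}(l,r)$. Estimate $\psi_l(z')-\psi(z)$ within $\varepsilon/16$. If the estimate exceeds $\varepsilon/8$, replace $z$ by $z'$.
4. Round $z$ to a nearby rational opening and append an $\varepsilon/2$-optimal continuation.

**Theorem 4.3.** *For fixed rationals $\alpha,\nu>0$, Algorithm 1 solves FAIR-NASH on two-agent opening games in time polynomial in the size of the game and $\log(1/\varepsilon)$.*

The proof is in Appendix C.3. The numbers of actions are arbitrary, and the game after the opening may contain cycles.

## 5 Discussions and limitations

The hardness proof uses $U_\alpha$ only through the constant $C$. Parts (b) and (c) of Theorem 3.7 therefore hold for every fixed twice continuously differentiable utility with $U'>0>U''$.

High precision is necessary in part (b). If $1/\varepsilon$ and $H$ are polynomially bounded, repeated best responses find an $\varepsilon$-equilibrium in polynomial time. Part (c) has constant accuracy, but it concerns equilibrium behavior. We do not claim that equilibrium welfare is hard to approximate within a constant.

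Our results do not cover the Rawlsian limit $\alpha=\infty$. They also do not cover policy spaces with a fixed positive lower bound on action probabilities, as assumed in the appendix of [1]. Finally, the threshold between two and three agents is established only for opening games. General two-agent games lie in CLS, and we have not determined their complexity.

## 6 Conclusion

In tabular games, utilitarian teams and centralized fair planners can both be solved in polynomial time. With three independent agents and any fixed rational $\alpha>0$, one simultaneous move already makes high-precision equilibrium computation CLS-complete. The main remaining question is whether the two-agent algorithm extends to games with many simultaneous moves.

## Appendix A Preliminaries

### A.1 Previous results

**Fact A.1** [18]. In a discounted decision process with vector rewards, the returns of stationary policies form a linear image of the polytope of occupancy measures. A stationary policy can be read off each point of that polytope. The set of returns is therefore convex. In polynomial time, linear functions can be maximized over it exactly, and the fair welfare within $\varepsilon$ by the ellipsoid method.

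**Fact A.2** [19]. A compact polynomial optimization problem with bounded numbers of variables and constraints and with bounded degree can be solved exactly, or found infeasible, in polynomial time. The solution consists of algebraic numbers of bounded degree. Such numbers can be compared exactly in polynomial time.

**Fact A.3** [20]. Consider a self-map of a rational polytope that has a given Lipschitz constant and can be evaluated to any requested number of bits in polynomial time. Finding a point that it moves by at most a given amount is in PPAD.

### A.2 Preliminary results

**Lemma A.4.** *FAIR-NASH belongs to PPAD $\cap$ PLS.*

*Proof.* We use gradient domination as in [22, 6], after a perturbation that makes every state reachable. For each $s_0$, run the policy attached to $s_0$ from the distribution that starts at $s_0$ with probability $1-\beta$ and at a uniform state otherwise. Let $\tilde J$ be the resulting objective. Then $|\tilde J-J|\le n\nu^{-\alpha}H\beta$, and we choose $\beta$ so that this is at most $\varepsilon/4$. The discounted occupancies now satisfy $\beta/|\mathcal S|\le d^\pi_{s_0}(s)\le H$.

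Let $A^i_{s_0}(s,a)$ be the advantage under $\pi$ of agent $i$'s action $a$, for the rewards weighted by the current derivatives $U_\alpha'$. Its maximum over $a$ is nonnegative. For a deviation $\pi'$ of agent $i$, concavity and the performance difference identity give
$$\tilde J(\pi')-\tilde J(\pi)\le\mathbb E_{s_0}\sum_sd^{\pi'}_{s_0}(s)\max_aA^i_{s_0}(s,a).$$
The policy gradient formula gives
$$\mathrm{gap}(\pi):=\max_{\pi''}\nabla\tilde J(\pi)\cdot(\pi''-\pi)=\sum_i\mathbb E_{s_0}\sum_sd^{\pi}_{s_0}(s)\max_aA^i_{s_0}(s,a).$$
Hence $\pi$ is an $\varepsilon$-equilibrium for $J$ whenever $\mathrm{gap}(\pi)\le\varepsilon\beta/(2H|\mathcal S|)$.

The first two derivatives of $\tilde J$ are bounded by a number $L$ of polynomial bit length. Both $\tilde J$ and its gradient can be evaluated to any precision in polynomial time. Let $\Phi(\pi)$ be the projection of $\pi+\nabla\tilde J(\pi)/L$ onto the policy polytope, whose diameter we call $\Delta$. The usual projection inequalities give
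$$\mathrm{gap}(\pi)\le L(1+\Delta)\,|\Phi(\pi)-\pi|,\qquad\tilde J(\Phi(\pi))\ge\tilde J(\pi)+\tfrac L2|\Phi(\pi)-\pi|^2 .$$

By the first inequality, it suffices to find an approximate fixed point of the $2$-Lipschitz map $\Phi$. This is in PPAD by Fact A.3.

For PLS, restrict policies to a fine grid. Take the rounding of $\Phi(\pi)$ as the only neighbor of $\pi$, and a rounding of $\tilde J$ as the objective. By the second inequality, polynomially many bits make every local optimum an approximate fixed point of the required accuracy. ∎

## Appendix B Hardness of equilibria with fair objective

### B.1 Proof of Lemma 3.1

Fix $\lambda$. Then $f_\theta=f^*-\omega(\theta-\mu)^2$ for some real numbers $f^*$ and $\mu$. We prove the formula for $A_k$ by induction, together with the claim that $B_k$ is the maximum of $f_\theta$ over the odd multiples of $2^{-k-1}$ in $[0,1]$. Both claims hold for $k=0$, and the step for $A_{k+1}$ is immediate.

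Take a dyadic interval of length $2^{-k-1}$ in $[0,1]$ that contains the projection of $\mu$ onto $[0,1]$. One of its endpoints attains $A_k$ and the other attains $B_k$. Its midpoint is a best odd multiple of $2^{-k-2}$. The value at the midpoint exceeds the average of the endpoint values by $\omega4^{-k-2}$, which proves the step for $B_{k+1}$.

If $\mu\in[0,1]$, some multiple of $2^{-k}$ in $[0,1]$ lies within $2^{-k-1}$ of $\mu$, which gives the error bound. Otherwise the error is zero. ∎

### B.2 Proof of Lemma 3.2

We temporarily allow *parabolic nodes*, which compute $\max_{\theta\in[0,1]}f_\theta$ exactly, and we construct $Q+\sigma G$ exactly on $D$. Every node is $1$-Lipschitz in its inputs for the maximum norm. Replacing each parabolic node by $A_k$ therefore causes at most the sum of the individual errors, and a polynomial $k$ makes this sum at most $\delta$.

By (1), one parabolic node computes $t^2$ on $[-1,2]$. The average of two such nodes computes $Q$ on $D$.

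**Step 1 (periodic sets).** Let $P\le4$ be a power of two, let $0<L\le P/2-h$, and let $S=[a,a+L]+P\mathbb Z$. We build a node equal to $t^2-\phi_S(t)$ on $[-1,2]$, where
$$\phi_S\ge0,\qquad\phi_S=0\text{ on }S,\qquad\phi_S(t)\ge h^2\text{ if }\operatorname{dist}(t,S)\ge h.\tag{4}$$

Let $d_0$ and $d_1$ be the distances from $t$ to the lattices $a+P\mathbb Z$ and $a+L+P\mathbb Z$. Then $t^2-d_0^2$ is the maximum of $T_b(t)$ over $b$ in the first lattice. On $[-1,2]$ it suffices to use $8/P+1$ consecutive lattice points. Lemma 3.1 and (1) therefore compute this function exactly, and likewise $t^2-d_1^2$.

A parabolic node on these two inputs, with $\omega=L^2$, gives
$$\phi_S=\min_{\theta\in[0,1]}\big[(1-\theta)d_0^2+\theta d_1^2-\theta(1-\theta)L^2\big].$$
We use the identity
$$(1-\theta)d_0^2+\theta d_1^2=\theta(1-\theta)(d_0+d_1)^2+\big((1-\theta)d_0-\theta d_1\big)^2 .$$
The lattices are at distance $L$, so $d_0+d_1\ge L$ and $\phi_S\ge0$. On $S$ we have $d_0+d_1=L$, and $\theta=d_0/L$ gives $\phi_S=0$.

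Suppose $\operatorname{dist}(t,S)\ge h$, so that $d_0,d_1\ge h$. The two nearest lattice points are either the ends of one interval of $S$ or at least $P-L\ge L+2h$ apart. In both cases $d_0+d_1\ge L+2h$. Now use $d_i^2\ge h^2+(d_i-h)^2$ and apply the identity to $d_0-h$ and $d_1-h$. This proves (4).

**Step 2 (Boolean computation).** Fix a *color* $\chi\in\{0,\dots,7\}^2$ and consider the points $h(8k+\chi)$ with $k\in\mathbb Z^2$. For $\lambda\in D$, let $c(\lambda)$ be a nearest such point. It may lie outside $\mathcal G$. Its coordinates lie in an interval of length less than $4$, so it is determined by the $m-1$ bits of each residue $k_i\bmod2^{m-1}$.

Say that a node *represents* a predicate of $c$ *with margin* $\iota>0$ if it equals $Q-\phi$ on $D$, where

- $\phi\ge0$;
- $\phi(\lambda)\ge\iota$ if the predicate fails at $c(\lambda)$;
- $\phi(\lambda)=0$ if the predicate holds at $c(\lambda)$ and $\|\lambda-c(\lambda)\|_\infty\le2h$.

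Consider the literal "bit $j$ of $k_i$ equals $b$", where $0\le j\le m-2$. The coordinates that satisfy it form periodic runs of $2^j$ points. Enlarge the convex hull of each run by $2h$ on both sides. The result is a set $S$ as in Step 1, with $P=2^{j+4}h$ and $L=P/2-4h$.

If the literal fails at $c(\lambda)$, then $\operatorname{dist}(\lambda_i,S)\ge8h-4h-2h=2h$. By (4), the average of $\lambda_i^2-\phi_S(\lambda_i)$ and $\lambda_{3-i}^2$ represents the literal with margin $h^2/2$.

The maximum of two representing nodes represents the disjunction, with the smaller of their margins. Their average represents the conjunction, with half of that margin. Negations can be moved to the inputs by doubling the Boolean circuit. Hence every predicate with a polynomial-size circuit is represented by polynomially many nodes, with margin $2^{-\mathrm{poly}}$.

**Step 3 (assembling the planes).** Express $\ell_c$ in the basis $1,\ 1+\lambda_1,\ 1+\lambda_2$. Shift its coefficients by a common constant to make them nonnegative, and expand them in binary. This gives
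$$\ell_c=e_0+\sum_{r=1}^N\mathsf b_r(c)\,e_r .$$
Here the $e_r$ are fixed affine functions with $0\le e_r\le M$ on $[-1,2]^2$ for $r\ge1$, and the bits $\mathsf b_r$ have polynomial-size circuits. Set $\mathsf b_r(c)=0$ for $c\notin\mathcal G$.

Let $Q-\phi_r$ represent $\mathsf b_r$, with a margin $\iota$ common to all $r$ and all colors. Put $\sigma_0=\iota/(NM)$. For $\sigma\le\sigma_0$,
$$\max\big(Q,\;Q-\phi_r+\sigma Ne_r\big)\le Q+\sigma N\,\mathsf b_r(c(\lambda))\,e_r\quad\text{on }D,$$
with equality when $\|\lambda-c(\lambda)\|_\infty\le2h$.

Average the left-hand sides over $r$ and add $\sigma e_0$. Since $e_0\le G$ on $D$, the resulting node $F_\chi$ satisfies $F_\chi\le Q+\sigma G$ there. It equals $Q+\sigma\ell_c$ whenever $c\in\mathcal G$ has color $\chi$ and $\|\lambda-c\|_\infty\le2h$. By hypothesis, the maximum of $F_\chi$ over the $64$ colors is $Q+\sigma G$ on $D$. ∎

### B.3 Proof of Lemma 3.3

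The slope $\hat n_c+2c$ has norm at most $1+h^3+2\sqrt2<4$.

Let $\bar\lambda$ be the projection of $\lambda\in D$ onto $[0,1]^2$. Replacing $\lambda$ by $\bar\lambda$ and undoing the rounding changes $\ell_c(\lambda)$ by at most $8h^3\le h^2/8$. Since $\nabla g$ is $1$-Lipschitz,
$$\tfrac12|\bar\lambda-c|^2-\tfrac{h^2}8\le g(\bar\lambda)+|\bar\lambda|^2-\ell_c(\lambda)\le\tfrac32|\bar\lambda-c|^2+\tfrac{h^2}8 .$$
For a nearest grid point, the right-hand side is at most $7h^2/8$. A maximizing $c$ therefore satisfies $|\bar\lambda-c|^2\le2h^2$. Hence $|\lambda-c|\le\sqrt2(h+h^3)\le2h$. ∎

### B.4 Proof of Lemma 3.4

Let $\Delta=V^{\pi'}-V^\pi$. By Fact A.1, the deviating agent can attain $V^\pi+t\Delta$ for every $t\in[0,1]$. Since $|\Delta_j|\le C$, Taylor's formula gives
$$\varepsilon\ge t\,w\cdot\Delta-\tfrac32C^3t^2 .$$
Taking $t=\sqrt\varepsilon$ gives $w\cdot\Delta\le3C^3\sqrt\varepsilon$. For an exact equilibrium, the left-hand side can be replaced by $0$, and letting $t\to0$ gives $w\cdot\Delta\le0$.

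By the definition of $\lambda^\pi$,
$$w\cdot\Delta=\tau\eta\bar w\,\big(\Lambda_{\pi'}(\lambda^\pi)-\Lambda_\pi(\lambda^\pi)\big).$$
The first claim follows from $\bar w\ge3/C$ and the choice of $\varepsilon$.

Let $\bar V$ be the mean of the three returns. Then $V_j^\pi-\bar V=\tau Z_j$ and $\sum_{j=1}^3Z_j=0$. Consequently,
$$\eta\bar w\;\lambda^\pi\cdot Z=\sum_{j=1}^3\big(w_j-U_\alpha'(\nu+\bar V)\big)Z_j\le-\frac\tau C|Z|^2 .$$
The second claim follows from $\bar w\le3C$ and the choice of $\eta$. ∎

### B.5 Proof of Lemma 3.5

Write $\lambda=\lambda^\pi$. On $\mathbb R^2$, define
$$\Psi(u)=F(u)-2\kappa\,\bar x\cdot u,\qquad\Psi_0(u)=Q(u)+\sigma G(u)-2\kappa\,\bar x\cdot u .$$

**Step 1 (the ideal weights).** The function $\Psi_0$ is $1$-strongly convex. Its minimizer $\lambda^0$ satisfies
$$\bar x-\lambda^0=\sigma(\xi-2\bar x)\quad\text{for some }\xi\in\partial G(\lambda^0).$$
Since $|\xi|\le4$, we get $|\bar x-\lambda^0|\le7\sigma$. The closed disc of radius $\rho$ around $\lambda^0$ thus lies within $8\sigma\le h^3$ of $\bar x$, and hence inside $D$.

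By Lemma 3.3, $\xi$ is a convex combination of vectors $\hat n_c+2c$ with $|c-\bar x|\le2h+h^3$. Therefore
$$|\xi-2\bar x-\nabla g(\bar x)|\le h^3+3(2h+h^3)\le7h .$$

**Step 2 (the actual weights).** Agent 1 may switch to circuit choices that are optimal for $\lambda$. Lemma 3.4 therefore gives $F_\pi(\lambda)\ge F(\lambda)-\delta$. The affine function $F_\pi$ lies below $F$ and has slope $Z+2\kappa\bar x$. Using $|\lambda^0|\le2$ and the second claim of Lemma 3.4,
$$\Psi(\lambda)-\Psi(\lambda^0)\le\delta+Z\cdot(\lambda-\lambda^0)\le\delta-\frac{|Z|^2}\delta+2|Z|\le2\delta .$$

On the circle of radius $\rho$ around $\lambda^0$, strong convexity of $\Psi_0$ and (2) give
$$\Psi-\Psi(\lambda^0)\ge\rho^2/2-2\delta=3\delta .$$
Since $\Psi$ is convex, $\lambda$ lies inside this circle. Thus $|\lambda-\bar x|\le h^3$, and
$$\Big|\frac{\bar x-\lambda}\sigma-\nabla g(\bar x)\Big|\le8h.\tag{5}$$

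**Step 3 (the opening).** Suppose $\partial_ig(\bar x)>9h$. Then $\bar x_i-\lambda_i>\rho$ by (5). The opening label is symmetric in the two agents, so we may assume $y_i\ge x_i$. Then $y_i-\lambda_i>\rho$.

Agent 1 can set bit $i$ of its opening action to $1$ and leave everything else unchanged. By (3), this raises $\Lambda(\lambda)$ by $\kappa(1-x_i)(y_i-\lambda_i)$. Lemma 3.4 bounds this gain by $\delta$, so
$$1-\bar x_i\le1-x_i\le2\delta/\rho\le h^3 .$$
In the same way, $\partial_ig(\bar x)<-9h$ implies $\bar x_i\le h^3$.

**Step 4 (decoding).** Given $q$, replace coordinates that are at least $1-h$ by $1$ and coordinates that are at most $h$ by $0$. The result $q^*$ lies in $[0,1]^2$ and satisfies $|q^*-\bar x|\le3h$.

If $\partial_ig(q^*)>12h$, then $\partial_ig(\bar x)>9h$. Step 3 then gives $q_i\ge1-h$, so $q_i^*=1$. The negative case is symmetric. Since $12h\le\varepsilon_0$, the point $q^*$ is an $\varepsilon_0$-KKT point. ∎

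### B.6 Proof of Lemma 3.6

Write $\langle u\rangle=\operatorname{dist}(u,\mathbb Z)$. Consider the chain with parameters $i$ and $a$. Its parabola has vertex $\mu=(\lambda_i^\pi-a)/3$, which lies in $[0,1]$ by Lemma 3.5. Put $\beta_k=2\langle2^k\mu\rangle$, so that $\beta_{k+1}=2\min(\beta_k,1-\beta_k)$.

**Step 1 (visit probabilities).** By Appendix B.1, at $\lambda^\pi$ we have
$$A_k=f^*-\omega4^{-k-1}\beta_k^2,\qquad B_k=f^*-\omega4^{-k-1}(1-\beta_k)^2 .$$
The optimal choice at $A_{k+1}$ is therefore $A_k$ if $\beta_k<1/2$ and $B_k$ if $\beta_k>1/2$.

Let $\pi_k$ be the probability of choosing $B_k$ at that node. Let $o_k$ be the probability of visiting $B_k$, given that the chain is entered. Exactly one node of each level is visited, so
$$o_k=\tfrac12o_{k+1}+(1-o_{k+1})\,\pi_k .\tag{6}$$

By Lemma 3.4, $F_\pi(\lambda^\pi)=F(\lambda^\pi)$. Hence $\pi$ chooses optimally at every node that it visits with positive probability. At the other nodes, $\pi_k$ does not affect (6) and may be taken to be optimal.

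With optimal choices, the sequence $\beta_k$ also satisfies (6). This includes the tie $\beta_k=1/2$, where $\beta_{k+1}=1$. The right-hand side of (6) is $\frac12$-Lipschitz in $o_{k+1}$, so
$$|o_k-\beta_k|\le2^{k-K}\le\tfrac1{64}\qquad\text{for }k\le m+1 .$$

Input of the first kind gives $o_k$ within $1/8$, because the chain is entered with probability $1/8$. For input of the second kind, run (6) from $o_K=0$ with the given action probabilities. The errors obey $e_k\le e_{k+1}/2+1/16$, so they are again at most $1/8$. In both cases we know $\langle2^k\mu\rangle$ within $d/2$ for all $k\le m+1$, where $d=9/64<1/6$.

**Step 2 (reading the digits).** This step is the classical post-processing of phase estimation [23]. Let $\mu=(\lambda_i^\pi+\frac12)/3$. The other chain for coordinate $i$ has vertex $\mu+\frac13$. For $u=2^k\mu$ and $s=2^k/3$, we thus know both $\langle u\rangle$ and $\langle u+s\rangle$ within $d/2$. Choose any rational $u'$ that is consistent with both estimates.

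We claim that $\langle u-u'\rangle\le d$. Recall that
$$|\langle u\rangle-\langle u'\rangle|=\min(\langle u-u'\rangle,\langle u+u'\rangle).$$
If the claim failed, both $\langle u+u'\rangle$ and $\langle u+u'+2s\rangle$ would be at most $d$. This is impossible, because $\langle2s\rangle=1/3>2d$.

So we know each $2^k\mu$ modulo $1$ within $d$. Since $\mu$ is within $1/6+h^3$ of $1/3$, the correct integer shift is determined for $k=0$. Doubling the estimate at level $k$ gives a number within $3d<1/2$ of the correctly shifted estimate at level $k+1$, which determines that shift.

At level $m+1$ we obtain $\lambda_i^\pi$ within $3d\,2^{-m-1}\le h/4$. Lemma 3.5 then gives $\bar x_i$ within $h/2$. ∎

### B.7 Proof of Theorem 3.7

Part (a) follows from Lemma A.4 and Theorem 2.1.

For $n=3$, build the game of Section 3.2 from an instance of Theorem 2.1. Part (b) follows from Lemma 3.5 with $q=\bar x$. Part (c) follows from Lemmas 3.6 and 3.5.

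For $n>3$, add agents with one action and constant reward $1/2$. They change $J$ by a constant. ∎

## Appendix C Polynomial-time algorithms

### C.1 Proof of Proposition 4.1

For $\alpha=0$, linear programming gives a deterministic stationary policy of the joint decision process that is optimal from every state. A deterministic joint policy is a product policy.

In the second case, every stationary policy of the joint process is allowed. Apply Fact A.1 separately for each initial state.

In the third case, start from a maximizer of $J$. By Carathéodory's theorem, the agents can in turn reduce their supports to at most $n+1$ actions without changing the return vector. Enumerate these supports, apply Fact A.2, and round the best solution. To make the objective algebraic, introduce variables for the rational powers, or maximize the product of the shifted returns if $\alpha=1$. ∎

### C.2 Proof of Lemma 4.2

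After the opening, the agents can jointly execute any stationary policy of a single planner. The flow equations are linear in the initial distribution, so Fact A.1 gives the Minkowski sum
$$P(x,y)=\sum_{a,b}x_ay_b\,P(a,b).\tag{7}$$

At $v=v(x,y)$, with $t=t^*(x,y)$, the gradient of $W$ is proportional to $(t^p,1)$. Therefore $t^pv_1+v_2=x^\top M(t)y$ and $v_2=t^qv_1$, which shows that $\psi=\psi_{t^*}$.

On $[1/R,R]$, the argument of $W$ in $\psi_t$ has coordinates at least $2^{-\mathrm{poly}}$ and is Lipschitz in $t$ with constant $2^{\mathrm{poly}}$. Both bounds are explicit in $R,H,\nu,p,q$. This gives $L$.

Let $\mathcal F_t$ be the face of $P(x,y)$ that maximizes $t^pv_1+v_2$, and put $e_t(v)=v_2-t^qv_1$. Suppose $t<t'$, $v\in\mathcal F_t$ and $v'\in\mathcal F_{t'}$. The two optimality inequalities give $v_1\le v_1'$ and $v_2\ge v_2'$, so $e_t(v)>e_{t'}(v')$. Since $e_{t^*}$ vanishes at a point of $\mathcal F_{t^*}$,
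$$t^*\ge l\iff\max_{\mathcal F_l}e_l\ge0,\qquad t^*\le r\iff\min_{\mathcal F_r}e_r\le0.\tag{8}$$

By (7), $\mathcal F_t$ is the weighted sum of the corresponding faces of the sets $P(a,b)$. Both conditions in (8) are therefore bilinear inequalities in $(x,y)$. Their coefficients, and those of $M(l)$, are computed by linear programming.

Maximizing $\psi_l$ on $\Sigma(l,r)$ amounts to maximizing $x^\top M(l)y$ under these two inequalities. With $y$ fixed, this is a linear program over a simplex with two extra constraints, so some optimal $x$ has support of size at most $3$. Fixing that $x$ gives the same bound for $y$. Enumerate the pairs of supports and apply Fact A.2. ∎

### C.3 Proof of Theorem 4.3

**I. Running time.** Each iteration multiplies $r-l$ by $3/4$. There are thus polynomially many iterations, and the endpoints have polynomial bit length.

The loop compares values of $\psi$ only at outputs of $\mathrm{Best}(t,t)$. These comparisons involve algebraic numbers of bounded degree, where for $\alpha=1$ we compare the products $v_1v_2$. The test on $t^*(z)$ uses (8) if $z$ is provisional. Otherwise $t^*(z)$ is a known rational.

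**II. The invariant.** After every iteration,
$$l<t^*(z)<r,\qquad\psi\le\psi(z)\ \text{ on }\ \Sigma(l,l)\cup\Sigma(r,r).\tag{9}$$
While $z$ is provisional, both boundary sets are empty, so replacing $z$ preserves (9). Later replacements only raise $\psi(z)$. A new endpoint is always a level on which $\psi$ has just been maximized or which was found empty, and the update keeps $t^*(z)$ strictly inside.

After the loop, $|\psi-\psi_l|\le\varepsilon/16$ on $\Sigma(l,r)$. There are two cases in step 3.

- If $z$ is replaced, then $\psi_l(z')-\psi(z)>\varepsilon/16$, so $\psi(z')>\psi(z)$. Thus $z'$ lies on neither boundary set, and (9) holds for it. Moreover, $\psi(z')$ is within $\varepsilon/8$ of the maximum of $\psi$ on $\Sigma(l,r)$.
- If $z$ is kept, then $\psi_l(z')-\psi(z)\le3\varepsilon/16$. So $\psi(z)$ is within $\varepsilon/4$ of that maximum.

**III. Equilibrium.** By (7), $\psi$ is concave in each of $x$ and $y$ separately. The maximizer $v(x,y)$ is unique, so $t^*$ is continuous.

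Suppose a unilateral change of the opening from $z$ to $z''$ raises $\psi$. By concavity, $\psi>\psi(z)$ on the whole segment $(z,z'']$. By (9), the segment meets neither boundary set, so continuity of $t^*$ keeps it inside $\Sigma(l,r)$. The gain is therefore at most $\varepsilon/4$.

By (7), $\psi$ is Lipschitz with a constant of polynomial bit length. Rounding $z$ to polynomially many bits thus keeps every unilateral gain at most $\varepsilon/2$. Fact A.1 supplies a continuation whose welfare is within $\varepsilon/2$ of $\psi$ at the rounded opening.

Finally, any deviation of one agent in the full game has welfare at most the value of $\psi$ at its opening. The output is therefore an $\varepsilon$-equilibrium. ∎
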